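# Exact Markov Chains for Cut Posteriors from Upstream Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut posterior passes uncertainty from an upstream analysis to a downstream one without feedback. Its density contains the reciprocal of the downstream marginal likelihood, so the Metropolis–Hastings ratio is unavailable. Known exact chains need perfect downstream samples or bounded importance weights. We construct a time-homogeneous Markov chain that needs neither. It uses only upstream draws and, on average, two likelihood evaluations per iteration. It converges to the cut posterior whenever the marginal likelihood is bounded and the conditional posteriors have an integrable envelope, and neither the bound nor the envelope has to be known. A second version turns an approximate conditional sampler, such as a normalizing flow, into an exact chain with a central limit theorem, under a uniform moment condition on the weights. Its cost per effective sample has the optimal order in that moment and does not otherwise depend on dimension. We also prove impossibility results that cover all Markov chain samplers, with arbitrary auxiliary variables and memory. Together these give a sharp threshold: an exact sampler for all models with $s$ derivatives in a $d_\eta$-dimensional upstream parameter exists if and only if $s\ge d_\eta$.

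## 1 Introduction

A downstream analysis often receives an uncertain input $\eta$ only as draws from an upstream posterior $\mu$. Cut-Bayes combines $\mu$ with the downstream conditional posterior $p(\theta\mid\eta)$ and leaves $\mu$ unchanged. The resulting distribution is easy to define and hard to sample.

Plummer (2015) showed that the Markov chain used for this purpose in OpenBUGS has the wrong limit. Nested Markov chain Monte Carlo (MCMC) and tempered transitions reduce the bias, but in general remove it only as the work per upstream draw grows without bound. Liu and Goudie (2022) build an adaptive approximation to the conditional posterior. Coupled chains give unbiased estimates, but their output is a signed measure (Jacob et al., 2020). Song, Pramanik and Datta (2025) fit a conditional normalizing flow from upstream draws alone, and prove Kullback–Leibler (KL) approximation bounds that are uniform in $\eta$.

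For an ordinary posterior, a Metropolis–Hastings step removes the error of such a flow. For a cut posterior, the same step restores the feedback. This leaves two gaps.

- To our knowledge, there is no general exact Markov chain for cut posteriors unless the conditional posterior can be sampled perfectly or the importance weights are bounded.
- There is also no theory of when such a chain can exist. In particular, it is not known which accuracy guarantee for a flow permits an exact correction.

Our first contribution is the missing chain. Jacob and Thiery (2015) proved that the reciprocal of a mean has no nonnegative unbiased estimator based on unbounded observations. This appears to rule out a pseudo-marginal solution. However, a Markov chain needs the reciprocal only up to a factor that is common to all $\eta$, and this factor may depend on the whole model. Mass cannot be taken from upstream values that have received too much, so we add mass to the others until all agree. We show that the total added is finite (Theorem 1), and that the addition can be made at finite variance and optimal order of cost (Theorem 2).

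Our second contribution is a converse that holds for every Markov chain sampler (Theorem 3). Uniformity in $\eta$, the feature emphasized by Song et al., turns out to be decisive, and so does the direction of the divergence. For a proposal $q$ and a bounded marginal likelihood, a finite value of $\sup_\eta \mathrm{KL}(p\|q)$ suffices for exactness, even if the value is unknown. Arbitrarily small known bounds on $\sup_\eta\mathrm{KL}(q\|p)$ and on the average of $\mathrm{KL}(p\|q)$ do not suffice.

Section 2 gives the setting, Section 3 the algorithm, and Section 4 the theory. Section 5 describes applications and Section 6 concludes. Proofs are in the Supplement.

## 2 Background

### 2.1 Cut Posteriors and Weighted Draws

Let $f(\theta,\eta)=p(D_2\mid\theta,\eta)\,p(\theta\mid\eta)$, where $D_2$ is the fixed downstream dataset and $\theta\in\mathbb R^d$. Let $Z(\eta)=\int f(\theta,\eta)\,d\theta\in(0,\infty)$. The cut posterior is

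$$p_{\rm cut}(d\eta,d\theta)=\mu(d\eta)\,p(\theta\mid\eta)\,d\theta,\qquad p(\theta\mid\eta)=\frac{f(\theta,\eta)}{Z(\eta)}.$$

We assume that independent draws from $\mu$ are available.

A *call* at $\eta$ is a random pair $(\theta,X)$, with $X\ge0$, such that for all bounded $h$

$$\mathbb E_\eta[X\,h(\theta)]=\int h(\theta)f(\theta,\eta)\,d\theta. \tag{1}$$

The basic example draws $\theta$ from a positive proposal density $q(\cdot\mid\eta)$ and sets $X=f(\theta,\eta)/q(\theta\mid\eta)$. It costs one likelihood evaluation. Calls use independent randomness. We write $w=X/Z(\eta)$ for the normalized weight, which has mean one and is not observed.

### 2.2 Exact Samplers

A *sampler* consists of a standard Borel state space $\mathcal S$, an initial state $s_0$, an output map from $\mathcal S$ to pairs $(\eta,\theta)$, and a measurable randomized update rule. None of these depends on the model $(\mu,f)$. The rule may draw from $\mu$, and may evaluate $f$ and its derivatives at adaptively chosen points. Each update uses almost surely finitely many evaluations. Memory and other computation are unrestricted.

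Let $P$ be the resulting transition kernel and $\|\cdot\|$ the total variation distance. The sampler is *exact* for a model if $P$ has an invariant law $\Pi$ whose output marginal is $p_{\rm cut}$, and

$$\|P^t(s,\cdot)-\Pi\|\to0\quad\text{for }s=s_0\text{ and for }\Pi\text{-almost every }s.$$

This is the usual MCMC guarantee, and it implies that averages along a single run converge. It excludes a chain that draws $\eta$ once and keeps it forever. It also excludes a chain whose inner run length increases forever, since such a chain has no invariant law.

### 2.3 Reciprocal Normalizing Constants

The factor $1/Z(\eta)$ makes $p_{\rm cut}$ doubly intractable. The exact methods of Møller et al. (2006) and Murray et al. (2006) for such targets require perfect samples from $p(\cdot\mid\eta)$. If the weights are bounded, rejection sampling supplies them, and the bound can be learned from a running maximum (Caffo et al., 2002). The cost is then governed by the largest possible weight. Russian roulette methods avoid a bound but allow negative estimates (Lyne et al., 2015).

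A standard example shows the difficulty; compare Asmussen et al. (1992) and Jacob and Thiery (2015). Let $\phi$ be the standard normal density, and let $\psi$ be a smooth density with compact support in $(0,1)$. A terminating algorithm behaves identically on $f=\phi$ and $f=\phi+\psi(\cdot-M)$ with probability tending to one as $M\to\infty$. Yet the second model halves both $1/Z$ and the posterior probability of $\{\theta\le0\}$. Hence no class containing these models admits a perfect sampler or a nonnegative unbiased estimator of $1/Z$. Both of our positive theorems cover these models.

## 3 Cutting Feedback by Adding Mass

We construct a random correction $R(\eta)\ge0$ such that

$$\mathbb E\,R(\eta)=\frac{C}{Z(\eta)}\quad\text{for }\mu\text{-almost every }\eta. \tag{2}$$

The constant $C\in(0,\infty)$ depends on the model and is unknown to the algorithm. We use $R$ in a pseudo-marginal independence sampler (Andrieu and Roberts, 2009).

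> **Algorithm 1.** The state is $(\eta,\theta,W)$, initially with $W=0$. At each iteration:
>
> 1. Draw $\eta'\sim\mu$ and make a call $(\theta',X')$ at $\eta'$.
> 2. Generate $R(\eta')$ independently and set $W'=X'R(\eta')$.
> 3. Move to $(\eta',\theta',W')$ with probability $\min\{1,W'/W\}$, read as $1$ if $W=0$. Otherwise stay.
>
> The output is the pair $(\eta,\theta)$ in the current state.

Write $\operatorname{osc}(h)=\sup h-\inf h$.

**Proposition 1.** *If (2) holds, Algorithm 1 is exact. If also $\mathbb E\,W'^2<\infty$, then for every bounded measurable $h$,*

$$\sqrt n\left(\frac1n\sum_{t=1}^n h(\eta_t,\theta_t)-\int h\,dp_{\rm cut}\right)\Rightarrow N(0,\sigma^2(h)),\qquad \sigma^2(h)\le 2\operatorname{osc}(h)^2\,\frac{\mathbb E\,W'^2}{C^2}. \tag{3}$$

Both of our corrections have the same form. Start from a constant $L_0\ge0$. At level $k\ge1$, let $A_k(\eta)$ be an average of independent copies of $L_{k-1}(\eta)$, and define a variable $L_k(\eta)\ge A_k(\eta)$. Let $N_k$ be the deterministic number of calls needed to generate $(A_k,L_k)$. Choose $\lambda_k>0$ with $\sum_{k\ge1}\lambda_kN_k=1$. Then set

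$$R=L_0+\frac{L_k-A_k}{\lambda_k}\quad\text{with probability }\lambda_k,$$

and $R=L_0$ with the remaining probability. Generating $R$ takes one call on average. Since $\mathbb EA_k=\mathbb EL_{k-1}$,

$$\mathbb E\,R(\eta)=\lim_{k\to\infty}\mathbb E\,L_k(\eta). \tag{4}$$

This randomized telescoping follows McLeish (2011) and Rhee and Glynn (2015). Monotone approximation from below is central to Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). The new element is that other upstream draws determine the height to which the approximations rise.

### 3.1 A Universal Correction

Put $L_0=1$, $B_k=2^{k^2}$, $U_0=1$, $U_k=2^k(B_k+1)U_{k-1}$ and $m_k=9\cdot4^kU_k^4$. At level $k$ form three independent averages, each of $m_k$ independent terms:

- $A_k(\eta)$ averages copies of $L_{k-1}(\eta)$.
- $\widehat Z_k(\eta)$ averages copies of $2^{-k}+\min\{X,B_k\}$, with calls made at $\eta$.
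- $\widehat C_k$ averages copies of $L_{k-1}(\eta^*)\,(2^{-k}+\min\{X^*,B_k\})$. Each term uses a fresh $\eta^*\sim\mu$, and $X^*$ comes from a further call at $\eta^*$.

Define

$$L_k(\eta)=\max\left\{A_k(\eta),\ \frac{\widehat C_k}{\widehat Z_k(\eta)}\right\}, \tag{5}$$

and take $\lambda_k=2^{-k}/N_k$. The variable $\widehat C_k$ estimates the average mass given so far to an upstream value. Equation (5) raises any value that is below this average.

### 3.2 A Correction with Finite Variance

The second correction has two inputs: a moment order $r>2$ and a tuning value $V_0\ge1$. Set

$$u=1+\frac r2,\qquad \kappa=\frac r{r+2},\qquad \beta=\frac\kappa2+\frac14,\qquad \alpha=\frac{\kappa-\beta}2,\qquad\gamma=\beta+\frac12 .$$

Then $2<u<r$, $\ \tfrac12<\beta<\kappa<1$ and $1<\gamma<2\beta$.

*Pooling.* Let $m=2\lceil V_0^{1/(r-1)}\rceil$. Merge $m$ calls by averaging their weights and selecting one of their $\theta$ values with probability proportional to its weight. The result again satisfies (1). In this version every call is pooled, including the one in Algorithm 1.

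*Auditing.* A level-$k$ audit takes $k^7$ fresh upstream draws. At each draw it averages $\min\{(X/X')^r,k\}$ over $k^7$ independent pairs of calls. Let $\widehat V_k$ be the largest of these averages, minus $1/k$. With an integer $j_*$ that depends only on $r$ and is fixed in Section S3, put

$$J(v)=\min\{j\ge j_*: v\le2^{\alpha j}\},\qquad F_k=2^{\min\{k,\,J(\widehat V_k)\}^2}.$$

*Recursion.* A level-0 node makes one call at $\eta$ and has $L_0=0$. A level-$k$ node has two independent level-$(k-1)$ children and its own independent audit. Let $A_k$ be the average of the children's values. Let $\bar X_k$ be the average weight at the node's $2^k$ leaves. With $\epsilon_k=2^{-\beta k}$, define

$$L_k(\eta)=\max\left\{A_k(\eta),\ F_k\,\frac{1-\epsilon_k}{\bar X_k}\right\}. \tag{6}$$

Here $N_k=2^k+\sum_{i=1}^k2^{k-i}\cdot2i^{14}=O(2^k)$, so we can take $\lambda_k\propto2^{-\gamma k}$.

Comparing a sample with its two halves cancels first-order fluctuations, as in Blanchet and Glynn (2015). The slack $\epsilon_k$ absorbs the remaining overshoot at high levels. The factor $F_k$ grows until the audit finds this slack sufficient.

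## 4 Theory

### 4.1 Exactness without Known Bounds

**Assumption 1.** *We have $\sup_\eta Z(\eta)<\infty$, and at least one of the following holds:*

1. $\int_0^\infty\sup_\eta\mathbb P_\eta(w>t)\,dt<\infty$;
2. $\sup_\eta\mathbb E_\eta[w\log w]<\infty$.

For importance weights, condition 2 says that $\sup_\eta\mathrm{KL}(p(\cdot\mid\eta)\|q(\cdot\mid\eta))<\infty$. Condition 1 requires no accuracy of the proposal. Suppose that

$$p(\theta\mid\eta)\le H(\theta)\ \text{ for all }(\theta,\eta),\qquad\int H(\theta)\,d\theta<\infty, \tag{7}$$

and let $q$ be any positive density that does not depend on $\eta$. Then $\mathbb P_\eta(w>t)\le\mathbb P_q(H/q>t)$, and the right side integrates over $t$ to $\int H$.

**Theorem 1 (A universal exact chain).** *Algorithm 1 with the correction of Section 3.1 makes two calls per iteration on average. It is exact for every model satisfying Assumption 1.*

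The algorithm does not use $H$ or any other bound. When $f$ does not depend on $\eta$, condition (7) always holds, so the theorem contains the usual generality of the independence sampler. Song et al. (2025, Section S4.1) use a prior-integrable envelope of the likelihood to check their assumptions. Such an envelope gives (7) whenever $Z$ is continuous on a compact upstream space.

### 4.2 Root-$n$ Accuracy and Cost

**Assumption 2.** *The weights are positive. For some $r>2$ and two independent calls at the same $\eta$,*

$$V_r:=\operatorname*{ess\,sup}_{\eta\sim\mu}\ \mathbb E_\eta[(X/X')^r]<\infty .$$

This condition is unchanged if $f$ is multiplied by any positive function of $\eta$. It therefore places no restriction on $Z$, that is, on the strength of the feedback being cut.

**Theorem 2 (An efficient exact chain).** *Fix $r>2$ and $V_0\ge1$. Algorithm 1 with the correction of Section 3.2 makes $4\lceil V_0^{1/(r-1)}\rceil$ unpooled calls per iteration on average. Moreover:*

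*(a) For every model satisfying Assumption 2 with this $r$, it is exact, and the central limit theorem (3) holds with $\sigma^2(h)<\infty$ for all bounded $h$.*

*(b) If $V_r\le V_0$, then $\sigma^2(h)\le K_r\operatorname{osc}(h)^2$, where $K_r$ depends only on $r$.*

As in ordinary Metropolis–Hastings, the tuning value affects efficiency but never the limiting distribution. The error is of order $(\text{total work})^{-1/2}$. Signed estimators can also attain this rate, but here it is attained by unweighted draws from a chain whose invariant output law is exactly $p_{\rm cut}$.

The order $V_0^{1/(r-1)}$ cannot be improved by any method that uses only calls, even when there is no upstream uncertainty. To see this, let $b\ge4$. Suppose a call returns $X=b$ with unknown probability $\pi\in[1/b,2/b]$ and $X=1$ otherwise, with $\theta$ uniform on $[0,1]$ in the first case and on $[-1,0]$ in the second. Then $V_r\le1+2b^{r-1}$. The posterior probability of $\{\theta>0\}$ is $\pi b/(1-\pi+\pi b)$. Its derivative in $\pi$ and the Fisher information of one call are both of order $b$. The information bound for its estimation from $n$ calls is therefore of order $b/n$.

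### 4.3 Limits of Exact Sampling

Let $\mathcal M^s$ be the class of models in which $\mu$ is supported in $[0,1]^{d_\eta}$, the function $f$ is positive and smooth, and $\eta\mapsto f(\cdot,\eta)$ is of class $C^s$ from the cube into $L^1(\mathbb R^d)$. Noninteger $s$ has its usual Hölder meaning.

**Theorem 3 (Impossibility).** *Fix $\varepsilon\in(0,1]$ and $r>2$. Let $d=1$, let $\mu$ be uniform on $[0,1]^{d_\eta}$, and let $q=\phi$. Consider smooth positive $f$ with*

$$1\le Z(\eta)\le1+\varepsilon,\qquad \sup_\eta\mathrm{KL}(q\,\|\,p(\cdot\mid\eta))\le\varepsilon .$$

*(a) No sampler is exact for all such models that lie in $\bigcap_{s<d_\eta}\mathcal M^s$.*

*(b) No sampler is exact for all such models that satisfy*

$$\int\mathrm{KL}(p(\cdot\mid\eta)\,\|\,q)\,d\mu\le\varepsilon\quad\text{and}\quad\int\mathbb E_\eta[(X/X')^r]\,d\mu\le1+\varepsilon .$$

Since $\mu$ is fixed, access to the upstream data would not help. Part (b) shows that the suprema in condition 2 of Assumption 1 and in Assumption 2 cannot be replaced by averages.

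The example of Section 2.3 does not prove Theorem 3, because a Markov chain eventually finds a hidden mode and can then compensate for it. Our proof measures the price of this compensation. A hidden mode of conditional mass $\delta$ forces about a fraction $\delta$ of the *entire* invariant law onto new states, however few upstream values it affects. If these fractions have an infinite sum, the chain cannot converge.

**Corollary 1 (Sharp threshold).** *Let $d,d_\eta\ge1$ and $s\ge0$. There is a sampler that is exact for every model in $\mathcal M^s$ if and only if $s\ge d_\eta$.*

## 5 Applications

**Correcting a variational cut posterior.** Let $q(\theta\mid\eta)$ be a fitted conditional flow. In terms of Rényi divergences between the conditionals,

$$\log V_r=\operatorname*{ess\,sup}_\eta\,\{(r-1)D_r(p\|q)+rD_{r+1}(q\|p)\}.$$

When this is finite, Theorem 2 removes the variational error without upstream data. For example, let $p$ and $q$ be Gaussian with a common covariance and with means at Mahalanobis distance at most $\Delta$. Then $V_r\le e^{r^2\Delta^2}$ in every dimension. The weights are unbounded whenever the means differ, so rejection sampling from $q$ is impossible.

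**Using downstream MCMC kernels.** Annealed importance sampling (Neal, 2001) turns such kernels into calls satisfying (1). The cost in Theorem 2 then depends on moments of the annealed weight and not on its maximum. A uniform negative moment of any order $a>0$ is enough for the lower tail. Indeed, an average of $n\ge r/a$ weights satisfies $\bar w^{-r}\le\prod_iw_i^{-r/n}$.

**Doubly intractable posteriors.** Let $\mu$ be a prior and let $f(y,\eta)/Z(\eta)$ be the density of data $y$, with finite positive evidence. Use $W'=f(y,\eta')R(\eta')$ in Algorithm 1. Under either assumption, (2) and the first part of Section S1 show that the chain converges to the exact posterior of $\eta$. It needs no perfect samples and has no negative weights.

## 6 Discussion

Feedback can be cut exactly by a Markov chain that sees only upstream draws and unnormalized downstream densities. Perfect sampling and known bounds are unnecessary. Some control that is uniform over the upstream parameter is needed, and Corollary 1 identifies exactly how much smoothness provides it.

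Theorem 1 gives no convergence rate, and its correction is far too variable for practical use. Theorem 2 has the optimal order, but our constant $K_r$ is very large, and we have not tested the method numerically. Reducing this constant and allowing dependent upstream draws are natural next steps.

# Supplement

## S1 Proof of Proposition 1

Let $Q$ be the law of the proposal $(\eta',\theta',W')$. By (1) and (2), $\mathbb E[W'h(\eta',\theta')]=C\int h\,dp_{\rm cut}$. Thus $d\Pi=(W/C)\,dQ$ is a probability measure with output marginal $p_{\rm cut}$.

Algorithm 1 is the independence Metropolis–Hastings chain with proposal $Q$ and target $\Pi$. On $\{W>0\}$ it is reversible, aperiodic and positive Harris recurrent (Tierney, 1994). It enters this set after a geometric number of steps, so it converges in total variation from every state.

Write $v=W/C$, and let primes now denote a second independent draw from $Q$. The Dirichlet form and the covariance under $\Pi$ are

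$$\mathcal E(g)=\tfrac12\mathbb E[(v\wedge v')(g-g')^2],\qquad\operatorname{Cov}_\Pi(h,g)=\tfrac12\mathbb E[vv'(h-h')(g-g')].$$

Since $(vv')^2\le(v\wedge v')\,vv'(v+v')$, Cauchy–Schwarz gives

$$\operatorname{Cov}_\Pi(h,g)^2\le B\,\mathcal E(g)\quad\text{for all }g\in L^2(\Pi),\qquad B=\operatorname{osc}(h)^2\,\mathbb Ev^2 .$$

For a stationary reversible ergodic chain, this inequality implies the central limit theorem with variance at most $2B$ (Kipnis and Varadhan, 1986). Convergence in total variation transfers the result to every initial state. ∎

## S2 Proof of Theorem 1

Put $\bar Z=\sup_\eta Z(\eta)$ and $Z_k(\eta)=2^{-k}+\mathbb E_\eta\min\{X,B_k\}$. Then $Z_k\to Z$ pointwise.

**Lemma S1.** *There are $a_k\ge0$ with $\sum_ka_k<\infty$ such that $Z_{k+1}(\eta)\le(1+a_k)Z_k(\eta)$ for all $\eta$ and $k\ge0$.*

*Proof.* For $k\ge2$ let

$$\tau_k=\sup_\eta\int_{B_{k-1}}^{B_{k+2}}\mathbb P_\eta(w>t)\,dt .$$

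Under condition 1 of Assumption 1, $\sum\tau_k<\infty$ because almost every $t$ lies in at most three of the intervals. Under condition 2, the sum is finite because

$$\tau_k\le\sup_\eta\mathbb E_\eta[w;\,w>B_{k-1}]\le\frac{1+\sup_\eta\mathbb E_\eta[w\log w]}{(k-1)^2\log2}.$$

For every $k$,

$$Z_{k+1}-Z_k\le Z\int_{B_k/Z}^{B_{k+1}/Z}\mathbb P_\eta(w>t)\,dt\le Z. \tag{S1}$$

Take $k$ so large that $B_k/\bar Z\ge B_{k-1}$ and $\sum_{j\ge k}\tau_j\le1/2$. Then $Z_k\ge Z/2$.

If $Z\le4^{-k}$, the increment in (S1) is at most $2^{-k}Z_k$. If $Z>4^{-k}$, then $B_{k+1}/Z\le B_{k+2}$, and the increment is at most $Z\tau_k\le2\tau_kZ_k$. So $a_k=2^{-k}+2\tau_k$ works for large $k$. For the finitely many other $k$, take $a_k=2^k\bar Z$. ∎

*Step 1: A nearly deterministic recursion.* Let $\ell_k(\eta)=\mathbb EL_k(\eta)$ and $c_k=\mathbb E\widehat C_k=\int\ell_{k-1}Z_k\,d\mu$. Induction in (5) gives $L_k\le U_k$ and $\widehat C_k\le(B_k+1)U_{k-1}$. Also

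$$\left|\frac{\widehat C_k}{\widehat Z_k}-\frac{c_k}{Z_k}\right|\le2^k|\widehat C_k-c_k|+4^kc_k|\widehat Z_k-Z_k| .$$

An average of $m_k$ independent variables with range $b$ has standard deviation at most $b/\sqrt{m_k}$. Applying this to the three averages gives

$$\left|\ell_k-\max\left\{\ell_{k-1},\frac{c_k}{Z_k}\right\}\right|\le\frac{U_{k-1}+U_k+U_k^2}{\sqrt{m_k}}\le2^{-k}. \tag{S2}$$

*Step 2: The mass stays bounded.* Let $S_k=\sup_\eta\ell_kZ_k$, so that $S_0\le\bar Z+1$. By Lemma S1, both $\ell_{k-1}Z_k$ and its integral $c_k$ are at most $(1+a_{k-1})S_{k-1}$. Multiplying (S2) by $Z_k$ gives

$$S_k\le(1+a_{k-1})S_{k-1}+2^{-k}(\bar Z+1).$$

Since $\sum a_k<\infty$, we have $\sup_kS_k<\infty$.

*Step 3: All upstream values receive the same mass.* The sequence $\ell_k$ is nondecreasing and $\ell_0=1$. Hence $\rho=Z\lim_k\ell_k$ exists, is positive, and is bounded by Step 2. Dominated convergence gives $c_k\to C:=\int\rho\,d\mu\in(0,\infty)$.

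By (S2), $\ell_k\ge c_k/Z_k-2^{-k}$. In the limit,

$$\rho(\eta)\ge\int\rho\,d\mu\quad\text{for every }\eta .$$

A function that is everywhere at least its mean equals its mean almost everywhere. So $\rho=C$ almost everywhere, and (4) gives (2). Proposition 1 completes the proof. ∎

## S3 Proof of Theorem 2

The letter $K$ denotes constants that depend only on $r$. Before Step 4, they do not depend on the choice of $j_*$.

Let $\bar w$ be the average of $n$ independent copies of a variable $w\ge0$ with mean one. Chernoff's bound and $\mathbb Ee^{-tw}\le\exp(-t+t^2\mathbb Ew^2/2)$ give

$$\mathbb P(\bar w<1/2)\le\exp\{-n/(8\,\mathbb Ew^2)\}. \tag{S3}$$

Let $V$ be the value of $V_r$ for pooled calls.

**Lemma S2.** *Always $V\le V_r$. If $V_r\le V_0$, then $V\le v_r$ for a constant $v_r$ depending only on $r$.*

*Proof.* Fix $\eta$, and put $V_\pm=\mathbb Ew^{\pm r}$ for an unpooled call. Then $V_\pm\ge1$ and $\mathbb E(X/X')^r=V_+V_-$. By Jensen's inequality, averaging increases neither factor. This proves the first claim.

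Suppose $V_+V_-\le V_0$, and let $\bar w$ be the pooled weight. Rosenthal's inequality for nonnegative variables gives

$$\mathbb E\bar w^r\le K(1+V_+/m^{r-1})\le2K.$$

Hölder's inequality gives $\mathbb Ew^2\le V_+^{1/(r-1)}$, so $m/\mathbb Ew^2\ge V_-^{1/(r-1)}$. The average $\bar w$ is at least the geometric mean of the averages of its two halves, so $\mathbb E\bar w^{-2r}\le V_-^2$. By Cauchy–Schwarz and (S3),

$$\mathbb E\bar w^{-r}\le2^r+V_-\exp\{-V_-^{1/(r-1)}/16\}\le K.\qquad∎$$

We require $2^{\alpha j_*}\ge v_r$. From now on all calls are pooled. Put $J=J(V)$ and $C=2^{J^2}$.

**Lemma S3.** *We have $\mathbb P(\widehat V_k>V)\le k^7e^{-2k^3}$. The probabilities $\pi_k=\mathbb P(J(\widehat V_k)\ne J)$ are $O(e^{-k^3})$. If $J=j_*$, then $\pi_k\le k^7e^{-2k^3}$ for all $k$.*

*Proof.* Given its upstream draw, each average in the audit has $k^7$ independent terms in $[0,k]$, with mean at most $V$. By Hoeffding's inequality, a deviation of $1/k$ in a specified direction has probability at most $e^{-2k^3}$. A union bound proves the first claim. The last claim follows because $J(\cdot)$ is nondecreasing and at least $j_*$.

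If $J>j_*$, then $V>2^{\alpha(J-1)}$. By monotone convergence there are $k_1$ and a set of $\mu$-measure $a>0$ on which

$$\mathbb E_\eta\min\{(X/X')^r,k\}>2^{\alpha(J-1)}+2/k\quad\text{for all }k\ge k_1 .$$

For these $k$, $\ \mathbb P(J(\widehat V_k)<J)\le(1-a)^{k^7}+e^{-2k^3}$. ∎

Fix $\eta$ with $\mathbb E_\eta w^{\pm r}\le V$; almost every $\eta$ qualifies. The recursion (6) is homogeneous of degree $-1$ in the leaf weights, so we may assume $Z(\eta)=1$. Put $Y_k=(1-\epsilon_k)/\bar X_k$. By Jensen's inequality, $\|1/\bar X_k\|_r\le V$. Primes denote the two children of a node.

*Step 1: Comparing a node with its children.* Define $d_k=\epsilon_{k-1}-\epsilon_k\le\epsilon_k$ and

$$H_k=\frac12\left(\frac1{\bar X'}+\frac1{\bar X''}\right)-\frac1{\bar X_k}=\frac{(\bar X'-\bar X'')^2}{4\bar X_k\bar X'\bar X''}\ge0 .$$

Then

$$\frac{Y'+Y''}2-Y_k=(1-\epsilon_{k-1})H_k-\frac{d_k}{\bar X_k}. \tag{S4}$$

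The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\bar X_k-1|^r\le KV2^{-kr/2}$.

If $\bar X',\bar X''\ge1/2$, then $H_k\le2\min\{1,(\bar X'-\bar X'')^2\}$. Since $2u\ge r$, it follows that $H_k^u\le2^u|\bar X'-\bar X''|^r$. This event contributes at most $KV2^{-kr/2}$ to $\mathbb EH_k^u$.

Otherwise we use $H_k\le1/\min\{\bar X',\bar X''\}$. By Hölder's inequality and (S3), the contribution is at most

$$2V\exp\{-(1-u/r)2^k/(16V)\}\le KV^{1+r/2}\,2^{-kr/2}.$$

Since $u=1+r/2$ and $r/(2u)=\kappa$, these bounds and Markov's inequality give

$$\|H_k\|_u+\|\mathbf 1\{\bar X_k>2\}\|_u\le KV2^{-\kappa k}. \tag{S5}$$

*Step 2: The overshoot dies out.* Let $e_k=(L_k/C-Y_k)_+$. Equations (6) and (S4) imply

$$e_k\le\left(\frac{e'+e''}2-\frac{d_k}2\right)_++\nu_k,\qquad \nu_k=H_k+\mathbf 1\{\bar X_k>2\}+(F_k/C-1)_+Y_k. \tag{S6}$$

For $k\ge J$ we have $V\le2^{\alpha k}$. Also $(F_k/C-1)_+\le2^{k^2}\mathbf 1\{\widehat V_k>V\}$, and the audit is independent of $Y_k$. Using (S5), Lemma S3 and $\kappa=\beta+2\alpha$, we get

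$$\|\nu_k\|_u\le K2^{-\alpha k}\epsilon_k\qquad(k\ge J). \tag{S7}$$

Choose $\zeta>0$, depending only on $r$, such that

$$1+2^{u-1}\left(\frac{2\zeta}{1-2^{-\beta}}\right)^u\le2^{\alpha u}.$$

We claim that, if $j_*$ is large enough in terms of $r$,

$$\|e_k\|_u\le\zeta\epsilon_k\qquad(k\ge J). \tag{S8}$$

For the base case, $\|L_k\|_u\le\|L_{k-1}\|_u+2^{k^2}V$ gives $\|L_{J-1}\|_u\le2\cdot2^{(J-1)^2}V$. Since $F_J\le C$, we have $e_J\le A_J/C$. Thus

$$\|e_J\|_u\le4V4^{-J}\le4\cdot2^{(\alpha-2)J}\le\zeta\epsilon_J$$

when $j_*$ is large.

Now suppose (S8) holds at level $k-1$. Put $g'=(e'-d_k/2)_+$ and $g''=(e''-d_k/2)_+$. Markov's inequality gives $\mathbb P(g'>0)\le(2\zeta/(1-2^{-\beta}))^u$. Pointwise,

$$(g'+g'')^u\le g'^{\,u}\bigl(1+2^{u-1}\mathbf 1\{g''>0\}\bigr)+g''^{\,u}\bigl(1+2^{u-1}\mathbf 1\{g'>0\}\bigr).$$

The children are independent and $1-1/u=\kappa$, so

$$\left\|\frac{g'+g''}2\right\|_u\le2^{\alpha-\kappa}\zeta\epsilon_{k-1}=2^{-\alpha}\zeta\epsilon_k .$$

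The first term in (S6) is at most $(g'+g'')/2$. By (S7), the induction closes once $K2^{-\alpha j_*}\le(1-2^{-\alpha})\zeta$. Fix $j_*$ to meet the three requirements we have placed on it.

*Step 3: Exactness.* The variables $Y_k$ tend to one in probability and are bounded in $L^r$, so $\mathbb EY_k\to1$. For $k\ge J$,

$$C(1-\pi_k)\,\mathbb EY_k\le\mathbb EL_k\le C(\mathbb EY_k+\zeta\epsilon_k).$$

Thus $\mathbb EL_k\to C$. Undoing the normalization of $Z(\eta)$ and using (4) gives (2).

*Step 4: Variance.* Always $0\le L_k-A_k\le2^{k^2}/\bar X_k$. For $k\le J$ this gives $\mathbb E(L_k-A_k)^2\le C^2V^2$.

For $k>J$, suppose that the audits of the node and of its two children all return $J$. Then $A_k\ge C(Y'+Y'')/2$, and (S4) gives $L_k-A_k\le Cd_k/\bar X_k$. The audits are independent of $\bar X_k$. Hence

$$\mathbb E(L_k-A_k)^2\le V^2\left\{C^2\,2^{-2\beta k}+4^{k^2}(\pi_k+2\pi_{k-1})\right\}.$$

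Because $\gamma<2\beta$, Lemma S3 shows that $\mathbb ER^2=\sum_k\mathbb E(L_k-A_k)^2/\lambda_k$ is finite, with a bound that does not depend on $\eta$. Since $\mathbb E_\eta w^2\le V$, we obtain $\mathbb EW'^2<\infty$. Proposition 1 proves (a).

If $V_r\le V_0$, then $V\le v_r$ and $J=j_*$. By the last claim of Lemma S3, all the bounds in this step then depend only on $r$. This proves (b).

Finally, an iteration uses two pooled calls on average, which is $2m$ unpooled calls. ∎

## S4 Proofs of the Impossibility Results

Fix a smooth $b:\mathbb R^{d_\eta}\to[0,1]$ that is supported inside the unit cube and equals one on a smaller cube. For a cube $Q$, let $b_Q$ be its translated and rescaled copy. We use finite and infinite sums

$$f(\theta,\eta)=\phi(\theta)+\sum_j\delta_j\,b_{Q_j}(\eta)\,\psi(\theta-M_j), \tag{S9}$$

where the cubes $Q_j$ have disjoint interiors, $0<\delta_j\le\varepsilon$, $M_1>0$ and $M_{j+1}\ge M_j+1$.

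The sum is locally finite, so $f$ is smooth and positive. Also $1\le Z\le1+\varepsilon$ and $\mathrm{KL}(\phi\|p(\cdot\mid\eta))\le\log Z\le\varepsilon$. Write $f_j$ for the model with the first $j$ terms, and $P_j,\Pi_j$ for its kernel and limiting law. Let $T_n=\{\eta\in[0,1]^{d_\eta}:2^{-n}\le\eta_1\le2^{1-n}\}$ for $n\ge1$.

We use two facts.

**(A)** Runs with the same randomness under two models that agree on $\{\theta<M\}$ coincide until an evaluation has $\theta\ge M$. For a fixed model, initial law and number of steps, the probability of such an evaluation tends to zero as $M\to\infty$.

**(B)** Let $E_Q$ be the set of states whose output has $b_Q(\eta)=1$ and $\theta\le0$. Suppose a term with coefficient $\delta$ is added on an unused cube $Q$, and the sampler is exact before and after, with limiting laws $\Pi$ and $\Pi'$. Then

$$\Pi(E_Q)=\tfrac12\,\mu(b_Q=1)>0,\qquad\Pi'(E_Q)=\frac{\Pi(E_Q)}{1+\delta}.$$

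**Lemma S4 (The price of a hidden mode).** *Let $f$ be a finite sum (S9), and let $f'=f+\delta b_Q\psi(\cdot-M)$ with $Q$ unused. Suppose the sampler is exact for $f$, and for $f'$ for all large $M$. Let $\Lambda$ be a measure with $\Lambda\le P^t(s_0,\cdot)$ for some $t$, where $P$ is the kernel for $f$. Let $A\subset\mathcal S$ be measurable and let $\xi>0$. Then for all large $M$ there is $A'\subset A$ with*

$$\Lambda(A\setminus A')\le\xi,\qquad\Pi'(A')\le\frac{\Pi(A)}{1+\delta}+2\xi .$$

*Proof.* Write $(S_i)$ for the chain. Put $a=(\Pi(A)+\xi)/\Pi(E_Q)$ and $g=a\mathbf 1_{E_Q}-\mathbf 1_A$, so that $\int g\,d\Pi=\xi>0$.

Under $f$ the stationary chain is ergodic. Its law of large numbers also holds from $s_0$, by convergence in total variation, and hence from $\Lambda$. Choose $n$ so that, starting from $\Lambda$, the event $\{\sum_{i<n}g(S_i)\le0\}$ has mass at most $\xi^2/2$. By (A), for all large $M$ it has mass at most $\xi^2$ under $f'$.

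Let $A'$ be the intersection of $A$ with the positive set of a Hahn decomposition of $\Lambda-\xi\Pi'$. Then $\Lambda(A\setminus A')\le\xi$, and $\Pi'\le\Lambda/\xi$ on $A'$. For the stationary chain under $f'$, the event

$$G=\Bigl\{S_0\in A',\ \sum_{i<n}g(S_i)>0\Bigr\}$$

therefore has probability at least $\Pi'(A')-\xi$.

Consider the function $h=a\mathbf 1_{E_Q}(S_0)-\mathbf 1_G$ on paths. Its $i$th shift is at least $g(S_i)$. So $G$ is contained in the set $G^*$ of paths on which some ergodic sum of $h$ is positive. The maximal ergodic theorem gives $\mathbb E[h;G^*]\ge0$, and $h\ge0$ outside $G$. Hence $\mathbb Eh\ge0$. By (B),

$$\Pi'(A')-\xi\le\mathbb P(G)\le a\,\Pi'(E_Q)=\frac{\Pi(A)+\xi}{1+\delta}.\qquad∎$$

**Proof of Theorem 3(a).** Tile $T_n$ by $2^{d_\eta n^2-n}$ cubes of side $2^{-n^2}$. Give each the coefficient $\varepsilon2^{n-d_\eta n^2}$, and list the cubes in order of $n$. Each slab contributes $\varepsilon$ to the sum of coefficients, so $\sum_j\delta_j=\infty$.

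As a map into $L^1$, a term from $T_n$ has $C^s$ norm $O(2^{n-(d_\eta-s)n^2})$. This tends to zero for $s<d_\eta$. The terms have disjoint supports in $\eta$, so the series converges in $C^s$. Thus every finite or infinite sum belongs to the stated class, whatever the $M_j$.

Suppose a sampler is exact for all these models. We choose the $M_j$ in stages. A stage begins with a finite model $f_i$.

1. Choose a time $t$, larger than all earlier chosen times, with $\|P_i^t(s_0,\cdot)-\Pi_i\|\le0.01$.
2. By (A), choose $M^*$ such that, with probability at least $0.99$, the first $t$ steps evaluate only points with $\theta<M^*$. Let $\Lambda$ be the law of $S_t$ restricted to this event. Require all later $M_j$ to exceed $M^*$. Then $\Lambda$ is dominated by the time-$t$ law under every later model, including $f_\infty$.
3. Choose $i'>i$ with $\prod_{j=i+1}^{i'}(1+\delta_j)\ge100$. Starting from $A=\mathcal S$, apply Lemma S4 successively for $j=i+1,\dots,i'$, with tolerances $\xi$ that sum to $0.01$.

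This fixes $M_{i+1},\dots,M_{i'}$ and produces a set $A$ with $\Lambda(A)\ge0.98$ and $\Pi_{i'}(A)\le0.03$.

The next stage begins with $f_{i'}$ and chooses a time $t'>t$. By its first two items,

$$P_\infty^{t'}(s_0,A)\le\Pi_{i'}(A)+0.02\le0.05,\qquad\text{whereas}\qquad P_\infty^t(s_0,A)\ge0.98 .$$

This happens at arbitrarily late times. So $P_\infty^t(s_0,\cdot)$ does not converge in total variation, a contradiction. ∎

**Proof of Theorem 3(b).** Take $\delta_j=\varepsilon$ and one cube $Q_j\subset T_j$ for each $j$. Outside the cubes, $X=1$. On $Q_j$ we have $1\le X\le\Gamma(M_j)$, where $\Gamma(M)=1+\|\psi\|_\infty/\phi(M+1)$. On $Q_j$, both integrands in (b) are at most $\Gamma(M_j)^r$. Hence every finite or infinite sum is in the stated class provided that

$$\mu(Q_j)\le\varepsilon\,2^{-j}\,\Gamma(M_j)^{-r}. \tag{S10}$$

Suppose a sampler is exact for this class, and that $f_{j-1}$ has been built. Choose $t_j>t_{j-1}$ such that $P_{j-1}^{t_j}(s_0,\cdot)$ is within $2^{-j}$ of $\Pi_{j-1}$. By (A), we can impose a lower bound on $M_j,M_{j+1},\dots$ which ensures that

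$$\|P_\infty^{t_j}(s_0,\cdot)-\Pi_{j-1}\|\le2^{1-j}. \tag{S11}$$

Write $P,\Pi$ for $P_{j-1},\Pi_{j-1}$. Let $D$ be the event that one of the first $n$ steps evaluates a point with $\theta\ge M_j$. For a cube $Q\subset T_j$ put

$$\omega(Q)=\int|P^n(s,E_Q)-\Pi(E_Q)|\,\Pi(ds)+\mathbb P_\Pi(S_n\in E_Q,\ D).$$

For any tiling of $T_j$ by congruent cubes, the sets $E_Q$ are disjoint, and $\sum_Q\Pi(E_Q)=c_j>0$ does not depend on the tiling. Moreover,

$$\sum_Q\omega(Q)\le2\int\|P^n(s,\cdot)-\Pi\|\,\Pi(ds)+\mathbb P_\Pi(D).$$

Choose first $n$ and then $M_j$ so that the right side is at most $\varepsilon c_j/4$. Only then choose a tiling fine enough for (S10). Some cube of this tiling has $\omega(Q)\le(\varepsilon/4)\Pi(E_Q)$. Take it as $Q_j$.

Let $\nu=\Pi\wedge\Pi_j$ be the common part of the two laws. By invariance of $\Pi_j$, (A) and (B),

$$\frac{\Pi(E_{Q_j})}{1+\varepsilon}=\Pi_j(E_{Q_j})\ge\int P_j^n(s,E_{Q_j})\,\nu(ds)\ge\nu(\mathcal S)\,\Pi(E_{Q_j})-\omega(Q_j).$$

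Therefore, for every $j$,

$$\|\Pi_j-\Pi_{j-1}\|=1-\nu(\mathcal S)\ge\frac\varepsilon{1+\varepsilon}-\frac\varepsilon4\ge\frac\varepsilon4 .$$

But exactness for $f_\infty$ and (S11) make $(\Pi_j)$ a Cauchy sequence, a contradiction. ∎

**Proof of Corollary 1.** For $s<d_\eta$, apply Theorem 3(a). If $d>1$, multiply its models by a standard normal density in the remaining coordinates.

Let $s\ge d_\eta$. Apply the inequality $\sup_{[0,1]}|g|\le\int_0^1(|g|+|g'|)$ in each coordinate of $\eta$. This gives

$$\sup_\eta f(\theta,\eta)\le\sum_{I\subset\{1,\dots,d_\eta\}}\int_{[0,1]^{d_\eta}}|\partial_If(\theta,\eta)|\,d\eta ,$$

where $\partial_I$ differentiates once in each coordinate in $I$. The right side is integrable in $\theta$, because $\eta\mapsto f(\cdot,\eta)$ is $C^{d_\eta}$ into $L^1$. The function $Z$ is continuous and positive on the cube, so it is bounded above and away from zero. Thus (7) and Assumption 1 hold with a standard normal proposal, and Theorem 1 applies. ∎
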